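# Failure of uniform asymptotic regularity for resolvents of equilibrium problems in $\ell_p$ ($p\ne2$) and related Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we show that the hypothesis of asymptotic regularity, uniform on bounded sets, in the convergence theorems of Zhao and He can fail even for the resolvent of an equilibrium problem. Let $E$ be uniformly convex and uniformly smooth, and suppose that a non-Hilbert space $\ell_p(X)$, $1<p<\infty$, is finitely representable in $E$. We construct a solvable, continuous, monotone equilibrium problem on the unit ball whose resolvent $T$ satisfies $\sup_x\|T^{n+1}x-T^nx\|\ge c>0$ for all $n$. This applies to $\ell_p$ and $L_p[0,1]$, $p\neq2$, under every equivalent uniformly convex and uniformly smooth norm. We also prove that no such example is 3-cyclically monotone.

Key Words: Equilibrium problem, Resolvent, Asymptotic regularity, Quasi-$\phi$-nonexpansive mapping, Finite representability.

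Mathematics Subject Classification: 47H05, 47H09, 47J25, 46B07.

## 1. Introduction

Let $E$ be a real, uniformly convex and uniformly smooth Banach space with dual $E^*$ and normalized duality mapping $J$, and let $C\subset E$ be nonempty, closed and convex. For $f:C\times C\to\mathbb R$, we write $EP(f)$ for the set of points $\hat x\in C$ solving the equilibrium problem
$$f(\hat x,y)\ge0,\quad\forall y\in C.\tag{1.1}$$
The choice $f(x,y)=\langle y-x,Ax\rangle$ gives the variational inequality for an operator $A$. The usual conditions on $f$, which go back to Blum and Oettli [1], require for all $x,y,z\in C$ that

$(A1)$ $f(x,x)=0$;

$(A2)$ $f(x,y)+f(y,x)\le0$;

$(A3)$ $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;

$(A4)$ $f(x,\cdot)$ is convex and lower semicontinuous.

For $r>0$, the *resolvent* $T_r$ of such a bifunction sends $x$ to the unique $z\in C$ with
$$f(z,y)+\frac1r\langle y-z,Jz-Jx\rangle\ge0,\quad\forall y\in C.\tag{1.2}$$

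A mapping $T:C\to C$ is called *asymptotically regular* if
$$\lim_{n\to\infty}\ \sup_{x\in K}\|T^{n+1}x-T^nx\|=0\quad\text{for every bounded }K\subset C.\tag{1.3}$$
We always use the term in this uniform sense. The mapping is *uniformly Lipschitz* if its powers have a common Lipschitz constant.

Takahashi and Zembayashi [16] combined (1.2) with a hybrid projection method for relatively nonexpansive mappings. In 2011, Zhao and He [19] proved strong convergence theorems for (1.1) together with a family of closed quasi-$\phi$-asymptotically nonexpansive mappings, each assumed to satisfy (1.3). Uniformity matters in their proof, since (1.3) is applied at the moving points $x_n$. Asymptotic regularity is also used in [6, 18], while other authors assume the uniform Lipschitz property instead; see, for instance, [5].

Resolvents are the standard examples of closed quasi-$\phi$-nonexpansive mappings, so one would expect these hypotheses to hold for them. In Hilbert space they do. There $T_r$ is nonexpansive, and Brézis and Lions [2] proved
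$$\|T_r^{n+1}x-T_r^nx\|^2\le\frac{\|x-\hat x\|^2}{n+1},\quad\hat x\in EP(f).\tag{1.4}$$
The best constant was found by Gu and Yang [9]. Edelstein and O'Brien [8] proved (1.3) for averaged norm-nonexpansive self-mappings of bounded convex sets in any normed space.

For the resolvent (1.2) in a Banach space, the steps along each single orbit tend to zero when $EP(f)\ne\emptyset$. Quantitative results on related iterations are given in [14], and Hölder continuity of a single resolvent is studied in [10]. The closest negative result that we know is due to Cai et al. [4]. They showed that optimistic multiplicative weights and related learning methods have no game-independent last-iterate rate. Their examples are $2\times2$ games which depend on the number of steps and whose solutions approach the boundary of the simplex.

Motivated by these results, we ask whether (1.3) is automatic for resolvents in the spaces considered in [19]. We prove that both (1.3) and the uniform Lipschitz property fail for a single solvable problem whenever some non-Hilbert space $\ell_p(X)$ is finitely representable in $E$. The norm of $E$ is prescribed, and only the bifunction is constructed. Consequently, (1.3) can hold for all solvable problems only if $E$ has every type below 2 and every cotype above 2. On the other hand, (1.3) holds in every $E$ for solvable problems satisfying the three-point version of $(A2)$.

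## 2. Preliminaries

Throughout, $E$ is uniformly convex and uniformly smooth, and $B_E$ is its closed unit ball. Thus $J$ is an odd, strictly monotone bijection, and both $J$ and $J^{-1}$ are uniformly continuous on bounded sets. "Hilbert space" is meant isometrically.

In any smooth space, put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. Then $(\|x\|-\|y\|)^2\le\phi(x,y)\le(\|x\|+\|y\|)^2$ and
$$2\langle z-y,Jx-Jz\rangle=\phi(y,x)-\phi(y,z)-\phi(z,x).\tag{2.1}$$
For $y=0$ this reads
$$\|x\|^2-\|z\|^2=\phi(z,x)+2\langle z,Jx-Jz\rangle.\tag{2.2}$$
The number $\langle x,Jy\rangle$ is the derivative of $\frac12\|y+\tau x\|^2$ at $\tau=0$, so it is preserved by linear isometric embeddings.

For $1<p<\infty$, let $J_px=\|x\|^{p-2}Jx$, with $J_p0=0$. This is the derivative of $\|x\|^p/p$. If $X$ is smooth and finite-dimensional, then $L_p(\mu;X)$ is smooth and its mapping $J_p$ acts pointwise.

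We use the following definitions.

(1) $T:C\to C$ is *quasi-$\phi$-nonexpansive* if its fixed point set $F(T)$ is nonempty and $\phi(\hat x,Tx)\le\phi(\hat x,x)$ for $\hat x\in F(T)$, $x\in C$. It is *closed* if its graph is norm closed.

(2) $T$ is *$\phi$-asymptotically nonexpansive* if $\phi(T^nx,T^ny)\le k_n\phi(x,y)$ for all $x,y\in C$, where $k_n\to1$.

(3) $f$ is *3-cyclically monotone* if $f(x,y)+f(y,z)+f(z,x)\le0$ for all $x,y,z\in C$.

(4) A Banach space $Y$ is *finitely representable* in $E$ if, for every finite-dimensional $Y_0\subset Y$ and every $\varepsilon>0$, there is a linear $U:Y_0\to E$ with $(1-\varepsilon)\|y\|\le\|Uy\|\le\|y\|$. Such a space $Y$ inherits uniform convexity and uniform smoothness from $E$.

**Lemma 2.1** ([11]) *If $\{x_n\}$, $\{y_n\}$ are bounded in $E$ and $\phi(x_n,y_n)\to0$, then $\|x_n-y_n\|\to0$.*

**Lemma 2.2** ([1, 16]) *Under $(A1)$–$(A4)$, the mapping $T_r:E\to C$ is well defined and single-valued, and $F(T_r)=EP(f)$. Moreover, for $x,y\in E$ and $\hat x\in EP(f)$,*
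$$\langle T_rx-T_ry,JT_rx-JT_ry\rangle\le\langle T_rx-T_ry,Jx-Jy\rangle,\tag{2.3}$$
$$\phi(\hat x,T_rx)+\phi(T_rx,x)\le\phi(\hat x,x).\tag{2.4}$$

**Remark 2.3** If $x_n\to x$ and $T_rx_n\to y$, then (2.3) gives $\langle y-T_rx,Jy-JT_rx\rangle\le0$, so $y=T_rx$. Hence $T_r:C\to C$ is closed. By (2.4), it is quasi-$\phi$-nonexpansive when $EP(f)\ne\emptyset$.

**Lemma 2.4** ([3]) *Let $Y$ be reflexive and $W:Y\rightrightarrows Y^*$ maximal monotone with $0\in W0$. Let $\Phi:Y\to Y^*$ be monotone, continuous and bounded on bounded sets, with $\langle y,\Phi y\rangle/\|y\|\to\infty$ as $\|y\|\to\infty$. Then $W+\Phi$ is onto.*

**Lemma 2.5** ([17]) *Give $\{-1,1\}^N$ the uniform probability. If a subset has probability at least $1/2$, then the points at Hamming distance more than $\delta N$ from it have probability at most $2e^{-\delta^2N}$.*

**Lemma 2.6** ([12, 13]) *Let $Y$ be an infinite-dimensional Banach space, $p_Y$ the supremum of its Rademacher types and $q_Y$ the infimum of its cotypes. Then $\ell_{p_Y}$ and $\ell_{q_Y}$ are finitely representable in $Y$.*

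We also need an interpolation lemma. Its proof is a variant of Yosida regularization.

**Lemma 2.7** *Let $S\subset E\times E^*$ be bounded and contain $(0,0)$. Suppose that, for every $a>0$,*
$$\chi(a):=\inf\{\langle x-x',v-v'\rangle:(x,v),(x',v')\in S\text{ distinct},\ \|v\|\ge a\}>0,$$
*where $\inf\emptyset=\infty$. Then $S$ lies in the graph of a monotone operator $A:E\to E^*$ which is uniformly continuous on bounded sets.*

Proof. Choose $L>0$ with $\|v\|\le L$ on $S$ and put
$$g(a)=\frac1{4L^2}\int_0^a\min\{1,\chi(\tau)\}\,d\tau.$$
Since $\chi$ is positive and nondecreasing, $g$ is continuous, strictly increasing and unbounded, and $4ag(a)\le\chi(a)$ for $0<a\le L$.

Define $\Phi:E^*\to E$ by $\Phi v=g(\|v\|)J^{-1}v/\|v\|$ and $\Phi0=0$. Let $a=\|v\|$, $a'=\|v'\|$, and let $e,e'\in E$ be unit vectors norming $v,v'$. Then
$$\begin{aligned}\Delta(v,v')&:=\langle\Phi v-\Phi v',v-v'\rangle\\&=(g(a)-g(a'))(a-a')+g(a)(a'-\langle e,v'\rangle)+g(a')(a-\langle e',v\rangle),\end{aligned}$$
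and all three terms are nonnegative. For bounded sequences,
$$\Delta(v_i,v_i')\to0\quad\Longrightarrow\quad\|v_i-v_i'\|\to0.\tag{2.5}$$
Indeed, along any subsequence on which $a_i$ and $a_i'$ converge, the first term shows that they have the same limit $a$. If $a=0$, we are done. Otherwise the second term gives $\langle e_i,v_i+v_i'\rangle\to2a$, and uniform convexity of $E^*$ applies.

For distinct elements of $S$ with $a\ge a'$ and $a>0$, we have
$$\Delta(v,v')\le4ag(a)\le\langle x-x',v-v'\rangle.$$
Thus $\{(v,x-\Phi v):(x,v)\in S\}$ is monotone. Let $W$ be a maximal monotone extension. By Lemma 2.4, for each $x\in E$ there is $v$ with $x-\Phi v\in Wv$. Any two such pairs satisfy
$$\langle x-x',v-v'\rangle\ge\Delta(v,v')\ge0.$$
Taking $(x',v')=(0,0)$ gives $g(\|v\|)\le\|x\|$. It now follows from (2.5) that $v$ is unique and that $Ax=v$ has the stated properties. □

## 3. Asymptotic regularity theorems

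First, we construct the counterexample. In Hilbert space the steps along an orbit of a resolvent cannot grow. We use the asymmetry of $\langle x,Jy\rangle$ to make them grow by an arbitrarily large factor along bounded orbits.

**Theorem 3.1** *Let $E$ be a uniformly convex and uniformly smooth Banach space. Let $1<p<\infty$, and let $X$ be a nonzero Banach space such that $\ell_p(X)$ is not a Hilbert space and is finitely representable in $E$. Then there exist*

- *a constant $c>0$ depending only on $p$ and $X$,*
- *a monotone operator $A:E\to E^*$, uniformly continuous on bounded sets, with $A0=0$,*
- *a sequence $\{w_n\}\subset B_E$,*

*with the following property. For $r>0$ and any closed convex $C\supset B_E$, the bifunction $f(x,y)=r^{-1}\langle y-x,Ax\rangle$ satisfies $(A1)$–$(A4)$, $0\in EP(f)$, and*
$$\lim_{n\to\infty}\|T_rw_n-w_n\|=0,\qquad\|T_r^{n+1}w_n-T_r^nw_n\|\ge c,\quad\forall n\ge1.\tag{3.1}$$
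*In particular, $T_r$ is not asymptotically regular, not uniformly Lipschitz and not $\phi$-asymptotically nonexpansive. If $E$ is separable, $A$ can be chosen strictly monotone, and then $EP(f)=\{0\}$.*

Proof. If $p\ne2$, replace $X$ by a one-dimensional subspace. If $p=2$, replace it by a two-dimensional subspace in which the parallelogram law fails. Thus $X$ is finite-dimensional and smooth. Put $q=p/(p-1)$ and
$$\Lambda=2\sup_{u\ge0}\,(1+u)(1+u^2)(1+4u^2)e^{-u^2}.$$
The argument has eight steps.

**Step 1.** There is a continuous $2\pi$-periodic curve $\gamma:\mathbb R\to X$ for which
$$R(u)=\frac1{2\pi}\int_0^{2\pi}\langle\gamma(\sigma),J_p\gamma(\sigma+u)\rangle\,d\sigma$$
satisfies, with some real $c_1,c_2$,
$$R'(u)=c_1\sin u+c_2\sin2u+\Lambda(\cos2u-\cos u).\tag{3.2}$$

There are $\xi_0,\xi_1\in X$ such that $\tau\mapsto\|\xi_0+\tau\xi_1\|^p/p$ is not a polynomial of degree at most two. For $p\neq2$, take $\xi_0=0$ and $\xi_1\ne0$. For $p=2$, such a polynomial would have quadratic coefficient $\|\xi_1\|^2/2$, and its values at $0,\pm1$ would give the parallelogram law. Hence
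$$b(\tau)=\langle\xi_1,J_p(\xi_0+\tau\xi_1)\rangle$$
is continuous and not affine. Put $g(\sigma)=\sin\sigma+\sin2\sigma$ and
$$I(\tau,\delta)=\int_0^{2\pi}g'''(\sigma)\,b(\tau+\delta g(\sigma))\,d\sigma.$$

Suppose that $I\equiv0$. Averaging in $\tau$, the same holds with $b$ replaced by any mollification $\tilde b$. Two integrations by parts give
$$0=\frac{\delta^2}2\int_0^{2\pi}g'(\sigma)^3\,\tilde b''(\tau+\delta g(\sigma))\,d\sigma.$$
Since $\int_0^{2\pi}(g')^3=3\pi$, dividing by $\delta^2$ and letting $\delta\to0$ yields $\tilde b''=0$. Then $b$ is affine, a contradiction.

Fix $\tau,\delta$ with $I(\tau,\delta)\ne0$. Necessarily $\delta\ne0$. For $\gamma(\sigma)=\xi_0+(\tau+\delta g(\sigma))\xi_1$ we obtain
$$R(u)=\text{const}+\frac\delta{2\pi}\int_0^{2\pi}g(\sigma-u)\,b(\tau+\delta g(\sigma))\,d\sigma.$$
This is a trigonometric polynomial of degree at most two, with $R'(0)=0$ and $R'''(0)=-\delta I(\tau,\delta)/2\pi\ne0$. Its odd part is therefore a nonzero multiple of $\sin2u-2\sin u$.

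Reversing $\gamma$ replaces $R(u)$ by $R(-u)$, and multiplying $\gamma$ by $a>0$ multiplies $R$ by $a^p$. So we can make this multiple equal to $\Lambda/2$, which gives (3.2).

**Step 2.** We define a bounded curve $z(t)$, $t\ge1$, in the space
$$Z=L_p(\mathbb R;X)\oplus_pL_p\big((0,\infty)\times[0,2\pi],\,d\omega\,d\sigma/2\pi;\,X\big).$$

Fix a unit vector $\xi\in X$ and let $y(t)=(y_0(t),y_1(t))$, where
$$y_0(t)(\sigma)=(pq/\pi)^{1/(2p)}e^{-q(\sigma-t)^2}\xi,$$
$$y_1(t)(\omega,\sigma)=\big(t^{-1}\omega^{1/\sqrt t-1}e^{-\omega}\big)^{1/p}\gamma(\sigma+\omega t).$$
For $s,t\ge1$, write
$$u=t-s,\qquad\eta(s,t)=s^{-1/p}t^{-1/q},\qquad\bar\beta=\frac1{p\sqrt s}+\frac1{q\sqrt t},$$
and put
$$H(\beta,u)=\int_0^\infty\omega^{\beta-1}e^{-\omega}R(\omega u)\,d\omega,\qquad P(s,t)=\eta(s,t)H(\bar\beta,u).$$
Direct integration gives $\langle y(s),J_py(t)\rangle=e^{-u^2}+P(s,t)$. In particular,
$$\|y(t)\|^p=1+R(0)\,t^{-1/2}\,\Gamma(1+t^{-1/2}),\tag{3.3}$$
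where $R(0)>0$. Set
$$\nu(t)=\|y(t)\|^{2-p},\qquad\rho(t)=1-t^{-1/4},\qquad z(t)=\rho(t)y(t).$$
Then $z$ is bounded and
$$G(s,t):=\langle z(s),Jz(t)\rangle=\rho(s)\rho(t)\nu(t)\big(e^{-u^2}+P(s,t)\big).\tag{3.4}$$
Finally, let
$$V(t)=Jz(t+t^{-2})-Jz(t),\qquad B(s,t)=\langle z(s),V(t)\rangle=G(s,t+t^{-2})-G(s,t).$$

**Step 3.** We expand $B$.

Put $m=\min\{s,t\}$. We write $\mathcal O(m^a)$ for a smooth function on $[1,\infty)^2$ such that the function and each of its partial derivatives are bounded by a constant times $m^a$. The constant may depend on the derivative. Under multiplication the exponents add.

We have
$$\partial_\beta^i\partial_u^jH(\beta,u)=\int_0^\infty(\log\omega)^i\,\omega^{\beta+j-1}e^{-\omega}R^{(j)}(\omega u)\,d\omega.$$
For $j=0$ and $0<\beta\le1$, this is bounded by a constant times $\beta^{-i-1}$. For $j\ge1$, it is defined and bounded on $0\le\beta\le1$. Both bounds are uniform in $u\in\mathbb R$.

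Also, $\bar\beta$ lies between two positive multiples of $m^{-1/2}$, and its first derivatives are $\mathcal O(m^{-3/2})$. The chain rule therefore gives
$$H(\bar\beta,u)=\mathcal O(m^{1/2}),\qquad(\partial_\beta H)(\bar\beta,u)=\mathcal O(m),\qquad(\partial_uH)(\bar\beta,u)=D(u)+\mathcal O(m^{-1/2}),$$
where $D(u)=\int_0^\infty e^{-\omega}R'(\omega u)\,d\omega=\mathcal O(1)$. Since $\eta=\mathcal O(m^{-1})$ and $\partial_t\eta=\mathcal O(m^{-2})$, it follows that
$$P=\mathcal O(m^{-1/2}),\qquad\partial_tP=\eta D(u)+\mathcal O(m^{-3/2}).\tag{3.5}$$
By (3.2), $D=D_1-D_0$, where
$$D_1(u)=\frac{c_1u}{1+u^2}+\frac{2c_2u}{1+4u^2},\qquad D_0(u)=\frac{3\Lambda u^2}{(1+u^2)(1+4u^2)}.\tag{3.6}$$

From (3.3), $\nu(t)=1+\mathcal O(m^{-1/2})$ and $\nu'(t)=\mathcal O(m^{-3/2})$. Hence $G=\mathcal O(1)$, and Taylor's formula with integral remainder gives $B=t^{-2}\partial_tG+\mathcal O(m^{-4})$. Put
$$\lambda(t)=t^{-2}\rho'(t)=\tfrac14t^{-13/4},\qquad\alpha(t)=t^{-2}\nu(t).$$
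Differentiating (3.4) and using (3.5), we obtain $B=B_1+B_2+B_3+B_4$, with
$$\begin{aligned}B_1(s,t)&=\rho(s)\lambda(t)e^{-u^2},\\B_2(s,t)&=-2\rho(s)\rho(t)\alpha(t)\,ue^{-u^2},\\B_3(s,t)&=\rho(s)\rho(t)\,t^{-2}\eta(s,t)D(u),\\B_4(s,t)&=\mathcal O(m^{-7/2}).\end{aligned}$$

**Step 4.** There is $t_0\ge16$ such that, for $t>s\ge t_0$,
$$\begin{aligned}\langle z(t)-z(s),V(t)-V(s)\rangle&\ge\tfrac1{32}s^{-13/4}\min\{1,(t-s)^2\},\\\langle z(s),V(s)\rangle&\ge\tfrac1{32}s^{-13/4}.\end{aligned}\tag{3.7}$$

For a function $F$ of two variables, let
$$[F]=F(s,s)+F(t,t)-F(s,t)-F(t,s).$$
The first expression in (3.7) is $[B]$. Write $w=\min\{1,u^2\}$, and let $M$ denote constants independent of $s,t$. Take $t_0\ge16$ so large that $|\alpha'(t)|\le3t^{-3}$ for $t\ge t_0$. Note that $\frac12\le\rho\le1$ there.

Since $1-e^{-u^2}\ge w/2$ and $u^2e^{-u^2}\le w$,
$$\begin{aligned}{}[B_1]&=(1-e^{-u^2})\big(\rho(s)\lambda(s)+\rho(t)\lambda(t)\big)+e^{-u^2}\big(\rho(t)-\rho(s)\big)\big(\lambda(t)-\lambda(s)\big)\\&\ge\tfrac1{16}s^{-13/4}w-Ms^{-11/2}w.\end{aligned}$$
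Next,
$$[B_2]=2\rho(s)\rho(t)\big(\alpha(t)-\alpha(s)\big)ue^{-u^2}\ge-6\rho(s)\rho(t)\,s^{-3}u^2e^{-u^2}.$$

This term is too large to be absorbed by $[B_1]$, and $[B_3]$ compensates for it. Put $a_1=t^{-2-1/q}s^{-1/p}$ and $a_2=s^{-2-1/q}t^{-1/p}$. Since $D(0)=0$, $D_0$ is even and $D_1$ is odd,
$$[B_3]=\rho(s)\rho(t)\big((a_1+a_2)D_0(u)-(a_1-a_2)D_1(u)\big).$$
Here
$$a_2\ge s^{-3}\,\frac st\ge\frac{s^{-3}}{1+u},\qquad|a_1-a_2|\le3s^{-4}u,\qquad u|D_1(u)|\le Mw.$$
By (3.6) and the choice of $\Lambda$, we have $D_0(u)/(1+u)\ge6u^2e^{-u^2}$. Therefore
$$[B_2]+[B_3]\ge-Ms^{-4}w.$$

Finally, $|[B_4]|\le Ms^{-7/2}w$. For $u\ge1$ this follows by bounding the four terms separately. For $u\le1$ it follows from $[B_4]=\iint_{[s,t]^2}\partial_1\partial_2B_4$.

Altogether,
$$[B]\ge\big(\tfrac1{16}s^{-13/4}-Ms^{-7/2}\big)w,\qquad B(s,s)\ge\tfrac18s^{-13/4}-Ms^{-7/2}.$$
Since $7/2>13/4$, enlarging $t_0$ gives (3.7).

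**Step 5.** There are $z_k\in Z$ with $\|z_k\|\le\frac12$, and numbers $1\ge\kappa_0\ge\kappa_1\ge\dots>0$ tending to zero, such that $v_k=Jz_{k+1}-Jz_k$ satisfies
$$\langle z_j,v_j\rangle\ge\kappa_j,\qquad\langle z_k-z_j,v_k-v_j\rangle\ge\kappa_j\quad(0\le j<k),\tag{3.8}$$
and $\phi(z_k,z_{k+1})\to0$.

Let $t_{k+1}=t_k+t_k^{-2}$, so that $t_k\to\infty$. Put $z_k=az(t_k)$, with $a\in(0,1]$ so small that $\|z_k\|\le\frac12$ for all $k$. Then $v_k=aV(t_k)$. Since $t_k-t_j\ge t_j^{-2}$ for $k>j$, (3.7) gives (3.8) with $\kappa_j=a^2t_j^{-29/4}/32$.

By (2.2), $\phi(z_k,z_{k+1})\le\|z_{k+1}\|^2-\|z_k\|^2$, so these numbers are summable. All choices so far depend only on $p$ and $X$.

**Step 6.** For every $n\ge1$, finite $K\subset B_E$ and $\varepsilon>0$, there are $x_0,\dots,x_{n+1}\in E$ such that, for $0\le j,k\le n+1$ and $y\in K$,
$$|\langle x_j,Jx_k\rangle-\langle z_j,Jz_k\rangle|\le\varepsilon,\qquad|\langle x_j,Jy\rangle|\le\varepsilon,\qquad|\langle y,Jx_j\rangle|\le\varepsilon.\tag{3.9}$$

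We use a concentration argument of the kind familiar from [13]. The pairing $\langle z,Jz'\rangle$ is continuous on $Z\times Z$. Approximating by simple functions, we may thus assume that $z_0,\dots,z_{n+1}$ lie in the unit ball of a subspace $Y$ isometric to some $\ell_p^d(X)$.

For each $N\ge2$, choose a linear $U_N:\ell_p^N(Y)\to E$ with $(1-1/N)\|\cdot\|\le\|U_N\cdot\|\le\|\cdot\|$. For $\theta\in\{-1,1\}^N$ and $z\in Y$, put
$$S_\theta z=N^{-1/p}U_N(\theta_1z,\dots,\theta_Nz).$$
Then $(1-1/N)\|z\|\le\|S_\theta z\|\le\|z\|$. By convexity, for $\tau>0$,
$$\frac{\|S_\theta z_k\|^2-\|S_\theta(z_k-\tau z_j)\|^2}{2\tau}\le\langle S_\theta z_j,JS_\theta z_k\rangle\le\frac{\|S_\theta(z_k+\tau z_j)\|^2-\|S_\theta z_k\|^2}{2\tau}.$$
Taking first $\tau$ small and then $N$ large, we see that $x_j=S_\theta z_j$ satisfies the first inequality in (3.9) for every $\theta$.

Let $h(\theta)$ be one of the functions $\langle S_\theta z_j,Jy\rangle$ or $\langle y,JS_\theta z_j\rangle$. It is odd in $\theta$, so both $\{h\le0\}$ and $\{h\ge0\}$ have probability at least $1/2$. If $\theta$ and $\theta'$ differ in at most $\delta N$ places, then $\|S_\theta z_j-S_{\theta'}z_j\|\le2\delta^{1/p}$. By uniform continuity of $J$ on $B_E$, there is $\delta>0$, independent of $N$, for which this implies $|h(\theta)-h(\theta')|\le\varepsilon$.

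By Lemma 2.5, $\{|h|>\varepsilon\}$ has probability at most $4e^{-\delta^2N}$. The number of functions $h$ is independent of $N$. Hence, for large $N$, some $\theta$ satisfies all of (3.9).

**Step 7.** We construct $A$.

Put $\varepsilon_n=\kappa_n/16$. Let $\{d_i\}_{i\ge1}$ be dense in $B_E$ if $E$ is separable, and put $d_i=0$ otherwise. For $n=1,2,\dots$, choose $x_{n,0},\dots,x_{n,n+1}$ by Step 6, with $\varepsilon=\varepsilon_n$ and with $K$ consisting of $d_1,\dots,d_n$ and all previously chosen vectors. Note that $\|x_{n,k}\|^2\le\frac14+\varepsilon_n\le1$.

For $0\le k\le n$, set $v_{n,k}=Jx_{n,k+1}-Jx_{n,k}$. By (3.8) and (3.9),
$$\langle x_{n,k},v_{n,k}\rangle\ge\kappa_k-2\varepsilon_n\ge\tfrac78\kappa_k.\tag{3.10}$$
Moreover, for $(l,j)\ne(n,k)$,
$$\langle x_{n,k}-x_{l,j},v_{n,k}-v_{l,j}\rangle\ge\tfrac12\max\{\kappa_j,\kappa_k\}.\tag{3.11}$$
Indeed, for $l=n$ the left side is at least $\max\{\kappa_j,\kappa_k\}-8\varepsilon_n$. For $l<n$ it is at least $\frac78(\kappa_j+\kappa_k)-4\varepsilon_n$.

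We also have $\phi(x_{n,k},x_{n,k+1})\le\phi(z_k,z_{k+1})+4\varepsilon_k$ for $n\ge k$. Lemma 2.1 and uniform continuity of $J$ give
$$\lim_{k\to\infty}\ \sup_{n\ge k}\big(\|x_{n,k+1}-x_{n,k}\|+\|v_{n,k}\|\big)=0.\tag{3.12}$$

Define a bounded linear monotone operator by
$$Qx=\sum_{i\ge1}2^{-i}\varepsilon_i\langle x,Jd_i\rangle Jd_i.$$
If $E$ is separable, then $Q$ is strictly monotone, because $\langle x,Jd_i\rangle=0$ for all $i$ implies $\langle x,Jx\rangle=0$. Splitting the sum at $i=n$ and using (3.9), we get $\|Qx_{n,k}\|\le\varepsilon_n$. Hence
$$\langle x_{n,k}-x_{l,j},Qx_{n,k}-Qx_{l,j}\rangle\le2(\varepsilon_n+\varepsilon_l)\le\tfrac14\max\{\kappa_j,\kappa_k\}.$$

Consider the bounded set
$$S=\{(0,0)\}\cup\{(x_{n,k},\,v_{n,k}-Qx_{n,k}):n\ge1,\ 0\le k\le n\}.$$
If $(x,v)\in S$ has index $(n,k)$ and $(x',v')$ is any other element, then (3.10), (3.11) and the bounds on $Q$ give $\langle x-x',v-v'\rangle\ge\kappa_k/4$. By (3.12), a condition $\|v\|\ge a>0$ bounds $k$ in terms of $a$. So Lemma 2.7 applies and gives an operator $A_0$ whose graph contains $S$.

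The operator $A=A_0+Q$ is monotone and uniformly continuous on bounded sets, and
$$A0=0,\qquad Ax_{n,k}=Jx_{n,k+1}-Jx_{n,k}\quad(0\le k\le n).\tag{3.13}$$

**Step 8.** The conclusions hold with $w_n=x_{n,n+1}$ and $c=\kappa_0/2$.

The bifunction $f$ is continuous and affine in its second variable, and $A$ is monotone. Hence $(A1)$–$(A4)$ hold, and $0\in EP(f)$. If $A$ is strictly monotone and $\hat x\in EP(f)$, then $f(\hat x,0)\ge0$ forces $\hat x=0$.

By (3.13), (1.2) holds with equality for $x=x_{n,k+1}$ and $z=x_{n,k}$. Thus $T_rx_{n,k+1}=x_{n,k}$, and so
$$T_rw_n=x_{n,n},\qquad T_r^nw_n=x_{n,1},\qquad T_r^{n+1}w_n=x_{n,0}.$$
The limit in (3.1) follows from (3.12). By (2.2) and (3.10),
$$2\|x_{n,1}-x_{n,0}\|\ge\|x_{n,1}\|^2-\|x_{n,0}\|^2\ge\kappa_0.$$
This proves (3.1), so (1.3) fails on $B_E$.

Finally, the distance between $T_rw_n$ and $w_n$ tends to zero, while their images under $T_r^n$ stay at distance at least $c$. Hence $T_r$ is not uniformly Lipschitz. Since $\phi(T_rw_n,w_n)\to0$, Lemma 2.1 shows that it is not $\phi$-asymptotically nonexpansive either. □

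Next, we show that such an example needs infinite dimension and cannot satisfy the three-point version of $(A2)$. Part (i) compares the last iterate with each earlier one, an idea used for convex minimization by Shamir and Zhang [15].

**Theorem 3.2** *Let $C$ be a nonempty closed convex subset of a uniformly convex and uniformly smooth Banach space $E$. Let $f$ satisfy $(A1)$–$(A4)$, let $\hat x\in EP(f)$ and let $r>0$.*

(i) *If $f$ is 3-cyclically monotone, then $T_r$ is asymptotically regular, and*
$$\phi(T_r^{n+1}x,T_r^nx)\le\frac{\phi(\hat x,x)}{1+\frac12+\dots+\frac1n},\quad\forall x\in C,\ n\ge1.$$

(ii) *If $E$ is finite-dimensional, then $T_r$ is asymptotically regular.*

Proof. By (2.4), the orbits starting in a bounded set are uniformly bounded.

(i) Put $x_k=T_r^kx$ and $v_k=Jx_{k-1}-Jx_k$. By (1.2),
$$rf(x_k,y)\ge\langle y-x_k,v_k\rangle,\quad\forall y\in C.$$
Let $e_j=2\langle x_j-\hat x,v_j\rangle$. By (2.1), $\sum_{j=1}^ne_j\le\phi(\hat x,x)$.

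Since $f(\hat x,x_k)\ge0$, 3-cyclic monotonicity gives $f(x_k,x_j)+f(x_j,\hat x)\le0$. Hence $2\langle x_j-x_k,v_k\rangle\le e_j$ for $j,k\ge1$. By (2.1), this means
$$\phi(x_j,x_k)-\phi(x_j,x_{k-1})+\phi(x_k,x_{k-1})\le e_j.$$
Summing over $k=j+1,\dots,n+1$ yields
$$\phi(x_{n+1},x_n)\le(n+1-j)e_j,\quad1\le j\le n.$$
Divide by $n+1-j$ and sum over $j$ to obtain the estimate. Lemma 2.1 then gives (1.3).

(ii) Suppose that $\{w_i\}\subset C$ is bounded, $n_i\to\infty$ and $\|T_r^{n_i+1}w_i-T_r^{n_i}w_i\|\ge c>0$. Summing (2.4) along each orbit, we find $m_i\le n_i$ such that $y_i=T_r^{m_i}w_i$ satisfies $\phi(T_ry_i,y_i)\to0$.

Along a subsequence, $y_i\to y$, and $y\in F(T_r)$ by Lemma 2.1 and Remark 2.3. Then $\sup_k\phi(y,T_r^ky_i)\le\phi(y,y_i)\to0$. So both $T_r^{n_i}w_i$ and $T_r^{n_i+1}w_i$ tend to $y$, a contradiction. □

We now record some consequences. If $X$ is uniformly convex and uniformly smooth and $1<p<\infty$, then so are $\ell_p(X)$ and $L_p([0,1];X)$, by [7] and duality.

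**Corollary 3.3** *Let $E=\ell_p(X)$ or $E=L_p([0,1];X)$, where $1<p<\infty$ and $X\ne\{0\}$ is uniformly convex and uniformly smooth. The following are equivalent:*

(a) *$E$ is a Hilbert space;*

(b) *every resolvent in $E$ with a fixed point is asymptotically regular;*

(c) *every resolvent in $E$ with a fixed point is uniformly Lipschitz.*

Proof. By (1.4) and (2.3), (a) implies (b) and (c). If (a) fails, then $p\ne2$ or $X$ is not a Hilbert space. Since $E$ contains $\ell_p(X)$ isometrically, Theorem 3.1 shows that (b) and (c) fail. □

**Corollary 3.4** *If a uniformly convex and uniformly smooth space $E$ satisfies* (b) *or* (c)*, then it has type $s$ for every $1\le s<2$ and cotype $s$ for every $s>2$. In particular, both properties fail if $E$ contains an isomorphic copy of $\ell_p$ for some $p\ne2$.*

Proof. We may assume that $E$ is infinite-dimensional. By Lemma 2.6 and uniform convexity, $1<p_E\le2\le q_E<\infty$. Theorem 3.1 with $X=\mathbb R$ then forces $p_E=q_E=2$. Type and cotype pass to isomorphic subspaces, which gives the last assertion. □

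**Corollary 3.5** *If the space $E=L_p([0,1];X)$ in Corollary 3.3 is not a Hilbert space, then some resolvent on $B_E$ with a fixed point has a nonconstant backward orbit, that is, $T_rz_{k+1}=z_k$ for all $k\ge0$ and $z_0\neq z_1$.*

Proof. The space $Z$ embeds isometrically in $E$, so the sequence of Step 5 may be taken in $E$. By Lemma 2.1, $v_k\to0$. By (3.8), Lemma 2.7 applies to $\{(0,0)\}\cup\{(z_k,v_k):k\ge0\}$. The bifunction defined as in Theorem 3.1 has the required property. □

**Remark 3.6** For $C=B_E$, the resolvent in Theorem 3.1 is closed and quasi-$\phi$-nonexpansive, and its fixed point set is bounded. It thus meets every requirement on the mappings in Theorems 3.1 and 3.2 of [19] except asymptotic regularity. Replacing that hypothesis by the uniform Lipschitz property does not bring it within their scope.

The conclusions of those theorems do remain true for resolvents. In [19], (1.3) serves only to deduce $Tw=w$ from $x_n\to w$ and $T^nx_n\to w$. For a resolvent, (2.4) gives
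$$\phi(Tx_n,x_n)\le\phi(\hat x,x_n)-\phi(\hat x,T^nx_n)\to0,$$
and closedness gives $Tw=w$.

**Remark 3.7** Theorem 3.1 shows that (1.4) has no counterpart in $\ell_p$ or $L_p[0,1]$, $1<p<\infty$, $p\ne2$, however slow the rate and even if the rate may depend on $f$. We have not decided whether such examples exist in every infinite-dimensional, non-Hilbert, uniformly convex and uniformly smooth space, or when $A$ can be chosen linear.

## References

[1] Blum E., Oettli W., *From optimization and variational inequalities to equilibrium problems*, Math. Student **63** (1994), 123-145.

[2] Brézis H., Lions P.-L., *Produits infinis de résolvantes*, Israel J. Math. **29** (1978), 329-345.

[3] Browder F.E., *Nonlinear maximal monotone operators in Banach space*, Math. Ann. **175** (1968), 89-113.

[4] Cai Y., Farina G., Grand-Clément J., Kroer C., Lee C.-W., Luo H. and Zheng W., *Fast last-iterate convergence of learning in games requires forgetful algorithms*, arXiv:2406.10631.

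[5] Chang S.S., Kim J.K. and Wang X.R., *Modified block iterative algorithm for solving convex feasibility problems in Banach spaces*, J. Inequal. Appl. (2010), Article ID 869684.

[6] Cho Y.J., Qin X. and Kang S.M., *Strong convergence of the modified Halpern-type iterative algorithms in Banach spaces*, An. Şt. Univ. Ovidius Constanţa **17** (2009), 51-68.

[7] Day M.M., *Some more uniformly convex spaces*, Bull. Amer. Math. Soc. **47** (1941), 504-507.

[8] Edelstein M., O'Brien R.C., *Nonexpansive mappings, asymptotic regularity and successive approximations*, J. London Math. Soc. **17** (1978), 547-554.

[9] Gu G., Yang J., *Optimal nonergodic sublinear convergence rate of proximal point algorithm for maximal monotone inclusion problems*, arXiv:1904.05495.

[10] Huang C., Peng J. and Tang Y., *Hölder property of the resolvent of a monotone operator in Banach spaces*, arXiv:2510.03774.

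[11] Kamimura S., Takahashi W., *Strong convergence of a proximal-type algorithm in a Banach space*, SIAM J. Optim. **13** (2002), 938-945.

[12] Maurey B., Pisier G., *Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach*, Studia Math. **58** (1976), 45-90.

[13] Milman V.D., Schechtman G., *Asymptotic Theory of Finite Dimensional Normed Spaces*, Lecture Notes in Math. 1200, Springer, Berlin, 1986.

[14] Pischke N., Kohlenbach U., *Effective rates for iterations involving Bregman strongly nonexpansive operators*, Set-Valued Var. Anal. **32** (2024).

[15] Shamir O., Zhang T., *Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes*, Proc. 30th International Conference on Machine Learning, 2013, 71-79.

[16] Takahashi W., Zembayashi K., *Strong and weak convergence theorems for equilibrium problems and relatively nonexpansive mappings in Banach spaces*, Nonlinear Anal. **70** (2009), 45-57.

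[17] Talagrand M., *Concentration of measure and isoperimetric inequalities in product spaces*, Publ. Math. IHÉS **81** (1995), 73-205.

[18] Tang J.F., Chang S.S., Liu M. and Liu J.A., *Strong convergence theorem of a hybrid projection algorithm for a family of quasi-φ-asymptotically nonexpansive mappings*, Opuscula Math. **30** (2010), no. 3.

[19] Zhao J., He S., *Strong convergence theorems for equilibrium problems and quasi-ϕ-asymptotically nonexpansive mappings in Banach spaces*, An. Şt. Univ. Ovidius Constanţa **19** (2011), no. 1, 347-364.
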